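\documentclass[runningheads,a4paper]{llncs}
\usepackage[top=1.3in,bottom=1.3in,left=1.2in,right=1.2in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\mainmatter

\title{Optimal Revenue Guarantees for Quasi-Proportional Auctions with One Unknown High Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quasi-Proportional Auctions with One Unknown High Value}
\institute{}
\maketitle

\begin{abstract}
A winners-pay quasi-proportional auction divides an item in proportion to the weights of the bids and charges each bidder their bid per unit received. We study how to choose the weight function when $n-1$ bidders have value $1$ and one bidder has value $1+d$. The bidders know all the values. The seller knows $n$, the low value, and a range $[\ell,h]$ for $d$, and wants revenue at least $1+\rho d$ at every pure-strategy Nash equilibrium. For every $n$ and $H=h/\ell$, we determine the supremum of the achievable $\rho$ exactly, over all nondecreasing right-continuous weight functions that are positive on positive bids. It has order $\min\{1,\ln n/(1+\ln H)\}$, and it exceeds $1-\epsilon$ once $n-1\ge(eH)^{4/\epsilon^2}$. In contrast, log-concave weight functions, which include all powers, guarantee at most $1/(1+\ln H)$ for every $n$, as do truthful individually rational mechanisms. Our weight functions have a unique equilibrium, in which the low bidders act as a reserve that adjusts itself to the unknown high value. This requires precise knowledge of the low values. If they are only known to lie in $[1-\delta,1]$, and $\ell=1$, we show that the limiting guarantee as $H\to\infty$ is obtained by replacing $n$ with $\max\{1,\min\{n,1/(n\delta)\}\}$.
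\end{abstract}

\section{Introduction}

A quasi-proportional auction \cite{tullock80,kelly97} uses a weight function $f$ to divide one item among $n\ge2$ bidders. At the bid vector $\mathbf b$, bidder $i$ receives the share
\[
a_i=\frac{f(b_i)}{\sum_j f(b_j)} .
\]
We consider the winners-pay version. A bidder with value $v_i>0$ has utility $u_i=a_i(v_i-b_i)$, and the seller's revenue is $R=\sum_i a_ib_i$. As in earlier work on these auctions, the bidders play a Nash equilibrium of the game with complete information.

Which weight function should the seller use? Mirrokni, Muthukrishnan and Nadav \cite{mirrokni10} show that concave powers can earn far more than a second-price auction when one value is much larger than the rest. For the values $(\alpha,1,\ldots,1)$, they ask how revenue behaves when both $\alpha$ and $n$ are large. Wen, Bax and Li \cite{wen15} call this case OLOS (one larger, others symmetric) and analyze it for all powers $f(b)=b^p$, a restriction they describe as being without loss of generality. They show that the exponent must be tuned to $\alpha$ and $n$. For a seller who knows only a set of possible parameters, they propose choosing $p$ to maximize worst-case revenue. A follow-up paper \cite{bax15} studies the exponentials $e^{cb}-1$. It asks about more complex weight functions and about design with limited information on the values.

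The known guarantees against an unknown high value lose a logarithmic factor. If a buyer's value is known up to a factor $H$, the best random price earns a fraction $1/(1+\ln H)$ of it \cite{eren10}. Lu, Teng and Yu \cite{lu06} study truthful auctions for unbounded ranges. For auctions that always allocate the item, Nguyen and Vojnovi\'c \cite{nguyen10} achieve revenue $\Omega(v_1/\log^{1+\epsilon}(1+v_1/v_2))$, where $v_1\ge v_2$ are the two highest values. They also prove an upper bound of $o(v_1/\log(v_1/v_2))$ for their classes of truthful and generalized first-price auctions, and they extend the comparison with truthful auctions in \cite{nguyen11}. These bounds describe growth in the value ratio. We show that the number of low bidders is a second resource, which can cancel the logarithmic loss.

That informed rivals can be used to set a bidder's price is a familiar idea from Nash implementation \cite{maskin99}, and Nguyen \cite{nguyenics} uses Nash equilibria to beat truthful mechanisms for a different revenue benchmark. A quasi-proportional auction appears to leave little room for this idea. It is anonymous, it always sells the item, and each bidder submits only a price that they will have to pay.

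We solve the robust design problem for OLOS over all weight functions, with $n$ known and with performance measured as follows. The values are $(1+d,1,\ldots,1)$, and we call $d$ the \emph{gap}. The seller knows that $d\in[\ell,h]$, where $0<\ell<h$, and we write $H=h/\ell$ and $m=n-1$. A \emph{weight function} is a nondecreasing, right-continuous $f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Positivity rules out reserve prices. An \emph{equilibrium} is a pure-strategy Nash equilibrium unless stated otherwise. We say that $f$ \emph{guarantees} $\rho$ if, for every $d\in[\ell,h]$, an equilibrium exists and every equilibrium satisfies
\begin{equation}\label{eq:guarantee}
R\ge 1+\rho d .
\end{equation}
So $\rho=0$ corresponds to the second-price revenue, and $\rho=1$ to the full surplus. Our results are:

\begin{enumerate}
\item The supremum of the guarantees is the unique solution $\rho^*(n,H)\in(0,1)$ of
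\begin{equation}\label{eq:main}
\rho\,(1+\ln H)=\Phi_n(\rho),\qquad
\Phi_n(\rho)=\max_{1\le s\le m}\left[\frac{s}{1+s}+\frac{(1-\rho)^2}{4}\ln\frac ms\right].
\end{equation}
It has order $\min\{1,\ln n/(1+\ln H)\}$. For fixed $\epsilon>0$, a number of bidders polynomial in $H$ suffices to guarantee $1-\epsilon$.
\item Every guarantee below $\rho^*(n,H)$ is achieved by a continuous weight function whose equilibrium is unique for each $d\in[\ell,h]$, even among correlated equilibria.
\item Every log-concave weight function guarantees less than $1/(1+\ln H)$, for every $n$. This covers the concave, power and exponential weight functions of \cite{mirrokni10,wen15,bax15}. For $n\ge9$ and all sufficiently large $H$, our weight functions beat all of these and every truthful individually rational mechanism. For $n\ge H$, they do so by a factor $\Omega(\ln H)$.
\item Suppose that $\ell=1$ and that the low values may be any numbers in $[1-\delta,1]$. We determine the limit of the best guarantee as $H\to\infty$. It is unaffected if $\delta\le1/n^2$, and it is zero if $\delta\ge1/n$.
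\end{enumerate}

\section{Equilibria for General Weight Functions}\label{sec:general}

For a general weight function, best responses need not be unique and first-order conditions need not be available. In this section we describe all best responses by one parameter. We then use that parameter to move from one equilibrium to another. The use of monotone best responses follows the theory of games with strategic complementarities \cite{milgrom90}. We rely on Tarski's theorem \cite{tarski55}: a nondecreasing map from a product of compact intervals to itself has a fixed point.

\subsection{Best Responses}

Consider a bidder with value $v$ whose opponents have total weight $s$. For $\lambda>0$, define
\[
\omega(\lambda)=\min_{b\ge0}\left(b+\frac{\lambda}{f(b)}\right),
\]
with $\lambda/0=\infty$, and let $M(\lambda)$ be the set of minimizers. Since $f$ is upper semicontinuous, $M(\lambda)$ is nonempty and compact.

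\begin{lemma}\label{lem:br}
For $v,s>0$, there is a unique $\lambda>0$ with
\begin{equation}\label{eq:lambda}
v=\omega(\lambda)+\lambda/s .
\end{equation}
The set of best responses is $M(\lambda)$, and they give utility $\lambda/s$. The parameter $\lambda$ is strictly increasing in $v$ and in $s$. If $\lambda<\lambda'$, then $\max M(\lambda)\le\min M(\lambda')$.
\end{lemma}
\begin{proof}
The utility is upper semicontinuous on $[0,v]$, positive at $v/2$, and negative above $v$. So it has a maximum $u>0$. A bid $b$ earns at most $u$ if and only if $b+us/f(b)\ge v-u$, and it earns exactly $u$ if and only if equality holds. Hence $\lambda=us$ satisfies \eqref{eq:lambda}, and the best responses form $M(\lambda)$. The right side of \eqref{eq:lambda} is strictly increasing in $\lambda$ and strictly decreasing in $s$. This gives uniqueness and monotonicity of $\lambda$.

Now let $b\in M(\lambda)$, $b'\in M(\lambda')$ and $\Delta=1/f(b)-1/f(b')$. Optimality of the two bids gives $\lambda\Delta\le b'-b\le\lambda'\Delta$. If $\lambda<\lambda'$, then $\Delta\ge0$, so $b'\ge b$. \qed
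\end{proof}

\subsection{Existence and Continuation of Equilibria}

If all weights are zero, we split the item equally. A bidder whose opponents all have weight zero has no best response. So in an equilibrium every bidder has positive utility and positive weight, and bids below their value. Write $s_i=\sum_{j\ne i}f(b_j)$ and $\lambda_i=u_is_i$.

\begin{lemma}\label{lem:eq}
Let $f$ be a weight function.
\begin{enumerate}
\item[(a)] In every equilibrium, $v_i\ge v_j$ implies $b_i\ge b_j$.
\item[(b)] If $f(0)>0$, then an equilibrium exists.
\item[(c)] Let $\mathbf b$ be an equilibrium and let $\lambda'>\lambda_1$. After changing only the value of bidder $1$, we can find an equilibrium $\mathbf b'\ge\mathbf b$ in which that bidder's parameter is $\lambda'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $b_i<b_j$. Then $f(b_i)<f(b_j)$, since otherwise $j$ would gain by bidding $b_i$. Thus $s_i>s_j$. Lemma~\ref{lem:br} gives $\lambda_i>\lambda_j$ and hence $b_i\ge b_j$, a contradiction.

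(b) By Lemma~\ref{lem:br}, the largest best responses define a nondecreasing map from $\prod_i[0,v_i]$ to itself.

(c) Fix $b_1'\in M(\lambda')$, so that $b_1'\ge b_1$. With this bid held fixed, the largest best responses of the other bidders define a nondecreasing map from $\prod_{i\ge2}[b_i,v_i]$ to itself. Take a fixed point, and let $s'$ be its total weight. By Lemma~\ref{lem:br}, $b_1'$ is a best response for the value $\omega(\lambda')+\lambda'/s'$. \qed
\end{proof}

\section{Symmetric Competition Against an Unknown High Value}\label{sec:olos}

We now return to OLOS, and call bidders $2,\ldots,n$ the small bidders. Scale $f$ so that $f(1)=1$. By Lemma~\ref{lem:eq}(a), in every equilibrium the small bidders make a common bid $c<1$, and each has share at most $1/n$. We write $s=mf(c)\le m$ for their total weight. For bidder $1$, we write $1+x$ for the bid, $F$ for its weight, $a=F/(F+s)$ for the share, and $u=a(d-x)$ for the utility. Since $R\le1+ax$, Inequality~\eqref{eq:guarantee} implies
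\begin{equation}\label{eq:pay}
ax\ge\rho d\qquad\text{and}\qquad u\le(1-\rho)d .
\end{equation}
In particular, every guarantee is less than $1$.

Equation~\eqref{eq:main} has exactly one solution in $(0,1)$, because $\Phi_n$ is continuous and nonincreasing on $[0,1]$, with $\Phi_n(0)>0$ and $\Phi_n(1)<1$. We first show that no weight function guarantees more than this solution. We then construct weight functions that approach it, and compare them with earlier mechanisms.

\subsection{An Upper Bound for All Weight Functions}

Fix $\rho\in(0,1)$. Let $\beta=(1-\rho)^2/4$, and let $s_*>1$ solve $s_*/(1+s_*)^2=\beta$. Define
\[
\psi(t)=\begin{cases}t/(1+t)^2,& t\le s_*,\\ \beta,& t\ge s_*,\end{cases}
\qquad\qquad
\Psi(s)=\int_0^s\frac{\psi(t)}{t}\,dt .
\]
The maximum in \eqref{eq:main} is attained at $s_0=\min\{s_*,m\}$, so
\begin{equation}\label{eq:phi}
\Phi_n(\rho)=\frac{s_0}{1+s_0}+\beta\ln\frac m{s_0}=\Psi(m).
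\end{equation}
The next lemma bounds the guarantee in terms of how much the small bidders' weight varies across equilibria. We allow a common value below $1$ for use in Section~\ref{sec:near}.

\begin{lemma}\label{lem:potential}
Let $f(1)=1$, and let the small bidders have a fixed common value in $(0,1]$. Suppose that for every $d\in[\ell,h]$ there is an equilibrium with $v_1=1+d$. Suppose also that all such equilibria satisfy \eqref{eq:guarantee} and have $s\in[\underline s,\overline s]$, where $\underline s\ge0$. Then
\begin{equation}\label{eq:potential}
\rho\left(1+\ln\frac h\ell\right)\le\frac{\underline s}{1+\underline s}+\Psi(\overline s)-\Psi(\underline s).
\end{equation}
\end{lemma}

The proof is in the appendix. It follows a chain of equilibria supplied by Lemma~\ref{lem:eq}(c), and shows that $\rho\ln d-u/d-\Psi(s)$ can increase along the chain by only a vanishing amount.

\begin{theorem}\label{thm:upper}
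No weight function guarantees more than $\rho^*(n,H)$.
\end{theorem}
\begin{proof}
Suppose that $f$ guarantees $\rho\in(0,1)$. Lemma~\ref{lem:potential} with $\underline s=0$ and $\overline s=m$ gives $\rho(1+\ln H)\le\Psi(m)=\Phi_n(\rho)$. \qed
\end{proof}

\subsection{Weight Functions that Approach the Bound}

\begin{theorem}\label{thm:lower}
For every $n\ge2$, $0<\ell<h$ and $\rho_0<\rho^*(n,H)$, there is a continuous weight function with the following properties. For each $d\in[\ell,h]$, the OLOS auction has exactly one equilibrium, and its revenue is at least $1+\rho_0d$. The auction has no other mixed or correlated equilibrium.
\end{theorem}

The construction and proof are in the appendix. The idea is to make $f(b)$ proportional to $(1-b)^{-\theta}$ on an interval just below $1$. There, a small bidder's first-order condition is
\[
(1-a_i)\,\theta=1 .
\]
This condition fixes the bidder's share and does not otherwise involve the bid. When bidder $1$ acquires more weight, the small bidders therefore raise their own weights in proportion. Bidder $1$ keeps facing an opposing weight comparable to their own, until the small bidders reach the end of the interval.

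The exponent $\theta$ sets the share $a$ at which bidder $1$ is held. If $ax=\rho d$ is maintained at this share, each unit increase in $\ln s$ covers an increase of $(1-a)(a-\rho)/\rho$ in $\ln d$. The best choice is $a=(1+\rho)/2$, which produces the coefficient $\beta$ in \eqref{eq:main}.

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\rho^*(n,H)$ is the supremum of the guarantees. To describe its size, define
\[
g(\kappa)=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},\qquad g(\infty)=1 .
\]
This is the inverse of $\rho\mapsto4\rho/(1-\rho)^2$.

\begin{corollary}\label{cor:size}
The optimal guarantee has the following properties.
\begin{enumerate}
\item $\rho^*(n,H)=\Theta(\min\{1,\ln n/(1+\ln H)\})$, with absolute constants.
\item If $0<\epsilon<1$ and $n-1\ge(eH)^{4/\epsilon^2}$, then $\rho^*(n,H)>1-\epsilon$.
\item If $H\to\infty$ and $\ln n/\ln H\to\kappa\in[0,\infty]$, then $\rho^*(n,H)\to g(\kappa)$.
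\item If $H\to\infty$ with $n$ fixed, then $(1+\ln H)\,\rho^*(n,H)\to\frac12+\frac14\ln(n-1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
From the definition of $\Phi_n$,
\[
\tfrac12+\beta\ln m\le\Phi_n(\rho)\le1+\beta\ln m
\qquad\text{and}\qquad
\Phi_n(\rho)\le\Phi_n(0)=\tfrac12+\tfrac14\ln m .
\]
Part 1 follows because $\beta\ge1/16$ when $\rho\le1/2$. In part 2, we have $\Phi_n(1-\epsilon)>1+\ln H$. For part 3, divide \eqref{eq:main} by $\ln H$. Every limit point $\rho$ satisfies $4\rho=\kappa(1-\rho)^2$ if $\kappa$ is finite, and equals $1$ otherwise. In part 4, $\rho^*\to0$, so $\Phi_n(\rho^*)\to\Phi_n(0)$. \qed
\end{proof}

\subsection{Comparison with Powers and Truthful Mechanisms}

Call $f$ log-concave if $\ln f$ is concave on $(0,\infty)$. Powers, concave weight functions and the exponentials of \cite{bax15} are all log-concave. With such a function, the small bidders' weight hardly responds to the gap.

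\begin{theorem}\label{thm:logconcave}
If a log-concave weight function guarantees $\rho>0$, then
\[
\rho\,(1+\ln H)\le1-\frac1n+\frac1{4(n-1)}<1 .
\]
\end{theorem}
\begin{proof}
Let $c<c'$ be the small bids in two equilibria, possibly for different gaps. Let $\gamma$ be the right derivative of $\ln f$ at $c$, and let $\gamma'\le\gamma$ be its left derivative at $c'$. A small bidder has share at most $1/n$ and does not gain by raising $c$, so $(1-c)\gamma\le n/m$. A small bidder does not gain by lowering $c'$, so $(1-c')\gamma'\ge1$. By concavity,
\[
\ln\frac{f(c')}{f(c)}\le\gamma\,(c'-c)\le\gamma(1-c)-\gamma'(1-c')\le\frac1m .
\]
Hence Lemma~\ref{lem:potential} applies with $0<\underline s\le m$ and $\ln(\overline s/\underline s)\le1/m$. Since $\psi\le1/4$, the right side of \eqref{eq:potential} is at most $m/n+1/(4m)$. \qed
\end{proof}

The bound $\rho(1+\ln H)\le1$ also holds for every randomized mechanism that is dominant-strategy truthful and individually rational, even one that may withhold the item. This is the standard single-buyer bound \cite{eren10}, and we recall the argument. Let $a(d)$ and $u(d)$ be bidder $1$'s expected allocation and utility. Then $u\ge0$, $u$ is convex, and $u'=a$ almost everywhere. The small bidders pay at most $1-a$, so \eqref{eq:guarantee} gives $ad-u\ge\rho d$. Thus $(u/d)'\ge\rho/d$, and $\rho\ln H\le u(h)/h\le1-\rho$.

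The limit in part 4 of Corollary~\ref{cor:size} exceeds $1$ exactly when $n\ge9$. So nine bidders suffice to beat all of these mechanisms when $H$ is large. If $n=\lceil H\rceil$, their guarantees tend to zero, while $\rho^*(n,H)$ tends to $g(1)=3-2\sqrt2$.

\section{Nearly Symmetric Competition}\label{sec:near}

Wen et al.\ \cite{wen15} suggest OLOS as an approximation for markets with many similar small bidders. In this section we determine how similar they must be for the guarantees above to persist.

Fix $\ell=1$ and $\delta\in[0,1)$. We now require that an equilibrium exist, and that every equilibrium satisfy \eqref{eq:guarantee}, for all $d\in[1,H]$ and all $v_2,\ldots,v_n\in[1-\delta,1]$. Let $\rho^*(n,H,\delta)$ be the supremum of the $\rho>0$ for which some weight function meets this requirement, or zero if there is no such $\rho$.

\begin{theorem}\label{thm:near}
Let $N=\max\{1,\min\{n,1/(n\delta)\}\}$, with $1/0=\infty$. Let $H\to\infty$, and let $n$ and $\delta$ vary so that $\ln N/\ln H\to\kappa\in[0,\infty]$. Then
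\[
\rho^*(n,H,\delta)\to g(\kappa).
\]
\end{theorem}

The proof is in the appendix. Uncertainty of size $1/n^2$ costs nothing in the limit, while uncertainty of size $1/n$ rules out every constant guarantee. The reason is that a small bidder's marginal incentive depends on the other bids only through the factor $1-a_i$. This factor varies by at most $1/n$, and a comparable change in the bidder's own value can mask that variation.

\section{Discussion}

We have found the exact worst-case revenue guarantee of winners-pay quasi-proportional auctions for OLOS, when the seller knows $n$ and the low value but only a range for the high value. In this problem, restricting the weight function to powers can lose a factor of order $\ln H$. The gain comes from the shape of the weight function below the low value, where the high bidder never bids in equilibrium. It depends on small bidders who respond to weak incentives and whose values are known accurately, and Theorem~\ref{thm:near} quantifies the second requirement.

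Several questions remain. Our upper bounds concern the worst equilibrium, and we have not determined the guarantee for a seller who can select the best one. We have not treated an unknown number of bidders. It would also be useful to know how much of the gain survives when bidders play only approximate best responses. Finally, the same design question arises for the procurement version of the auction, which Garimidi, Neuder and Roughgarden \cite{garimidi26} analyze for power weights.

\newpage
\appendix
\begin{center}
\textbf{\Large Appendices}
\end{center}
\section{Proofs}

\subsection{Proof for Lemma \ref{lem:potential}}

\begin{proof}
The small bidders bid below $1$. So $s\le m$ in every equilibrium, and \eqref{eq:pay} holds in every equilibrium with gap in $[\ell,h]$. For $\lambda,t>0$, put
\[
d(\lambda,t)=\omega(\lambda)-1+\frac\lambda t .
\]
Wherever this is positive, put
\[
y(\lambda,t)=\frac{\lambda/t}{d(\lambda,t)},\qquad
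V(\lambda,t)=\rho\ln d(\lambda,t)-y(\lambda,t)-\Psi(t).
\]
By Lemma~\ref{lem:br}, an equilibrium with $\lambda=us$ has gap $d=d(\lambda,s)$, and $y(\lambda,s)=u/d$ when $d>0$. Since $f(1)=1$, we have $\omega(\lambda)\le1+\lambda$, and therefore
\begin{equation}\label{eq:y}
y(\lambda,t)\ge\frac1{1+t}.
\end{equation}

\emph{Increasing the opposing weight.} Differentiation gives $t\,\partial_t\ln d=-y$ and $t\,\partial_t y=-y(1-y)$. So
\begin{equation}\label{eq:Vt}
t\,\partial_tV=y(1-\rho-y)-\psi(t)\le0 .
\end{equation}
For $t\ge1$, the inequality holds because $y(1-\rho-y)\le\beta\le\psi(t)$. For $t\le1$, we have $y\ge1/(1+t)\ge1/2$ by \eqref{eq:y}, and so $y(1-y)\le t/(1+t)^2=\psi(t)$.

\emph{Increasing the parameter.} Take any equilibrium, with $\lambda=us$. Let $\epsilon>0$ and $\lambda'=(1+\epsilon)\lambda$. Using bidder $1$'s bid in the definition of $\omega(\lambda')$ gives $\omega(\lambda')\le\omega(\lambda)+\epsilon\lambda/F$. Hence
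\begin{equation}\label{eq:step}
d<d(\lambda',s)\le d+\epsilon u/a\le d+\epsilon(1+d).
\end{equation}
Suppose in addition that $d\in[\ell,h]$, and let $\tau=\epsilon u/(ad)$. By \eqref{eq:pay}, $x>0$, so $\tau\le\epsilon$. We have
\[
d(\lambda',s)\le(1+\tau)d\qquad\text{and}\qquad\lambda'/s=a(1+\tau)d-ax .
\]
For fixed $U>0$, the expression $\rho\ln D-U/D$ is increasing in $D>0$. Using $ax\ge\rho d$, we obtain
\begin{equation}\label{eq:Vl}
V(\lambda',s)-V(\lambda,s)\le\rho\ln(1+\tau)-\frac{ax}{d}\cdot\frac{\tau}{1+\tau}
\le\rho\left(\tau-\frac\tau{1+\tau}\right)\le\epsilon^2 .
\end{equation}

\emph{A chain of equilibria.} Fix an equilibrium with gap $d_0=\ell$, and call bidder $1$'s parameter $\mu_0$. Repeated use of Lemma~\ref{lem:eq}(c) gives equilibria with parameters $\mu_k=(1+\epsilon)^k\mu_0$, nondecreasing opposing weights $t_k\le m$, and gaps $d_k=d(\mu_k,t_k)$. The gaps need not be monotone. However, by \eqref{eq:step} and the definition of $d(\lambda,t)$,
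\[
1+d_{k+1}\le(1+\epsilon)(1+d_k)\qquad\text{and}\qquad 1+d_k\ge\mu_k/m .
\]
Let $K$ be the first index with $d_{K+1}>h$. As $\epsilon\to0$, these inequalities give $K=O(1/\epsilon)$ and $d_K\to h$. For small $\epsilon$, let $J$ be the least index such that $d_J,\ldots,d_K$ are all at least $\ell$. Either $J=0$ or $d_{J-1}<\ell$, so $d_J\to\ell$.

Let $J\le k<K$. For $t\in[t_k,t_{k+1}]$ we have $d(\mu_{k+1},t)\ge d_{k+1}>0$. So \eqref{eq:Vt} and \eqref{eq:Vl} give
\[
V(\mu_{k+1},t_{k+1})\le V(\mu_{k+1},t_k)\le V(\mu_k,t_k)+\epsilon^2 .
\]
Sum over $k$. We have $y\le1-\rho$ at index $K$ by \eqref{eq:pay}, and $y\ge1/(1+t_J)$ at index $J$ by \eqref{eq:y}. Therefore
\[
\rho\left(1+\ln\frac{d_K}{d_J}\right)\le\frac{t_J}{1+t_J}-\Psi(t_J)+\Psi(t_K)+O(\epsilon).
\]
The function $\Psi$ is increasing. The function $t/(1+t)-\Psi(t)$ is nonincreasing, because $\psi(t)\ge t/(1+t)^2$. So we may replace $t_J$ by $\underline s$ and $t_K$ by $\overline s$. Letting $\epsilon\to0$ proves \eqref{eq:potential}. \qed
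\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}

\begin{proof}
Choose $\rho>0$ with $\rho_0<\rho<\rho^*(n,H)$. Then choose $\ell'\in(0,\ell)$ so that
\begin{equation}\label{eq:slack}
\rho\,(1+\ln(h/\ell'))<\Phi_n(\rho).
\end{equation}
Let $\beta$ and $s_0$ be as in \eqref{eq:phi}. Put $a^*=(1+\rho)/2$, so that $(1-a^*)(a^*-\rho)=\beta$.

\emph{The intended outcomes.} We index outcomes by bidder $1$'s weight $F>0$. The intended opposing weight and share are
\[
\sigma(F)=\min\left\{m,\ \max\left\{s_0,\ \frac{1-a^*}{a^*}F\right\}\right\},\qquad
A(F)=\frac F{F+\sigma(F)} .
\]
As $F$ increases, first $A$ rises to $a^*$ with $\sigma=s_0$. Next $\sigma$ rises to $m$ with $A=a^*$. Finally $A$ rises towards $1$ with $\sigma=m$. Since $s_0\ge1$ and $a^*>1/2$, we have $\sigma(F)=s_0$ for $F\le1$. Put $y_0=A(1)=1/(1+s_0)$.

There is an $F_0>1$ with $\sigma(F_0)=s_0$ and $A(F_0)=y_0+\rho$. Indeed, if $s_0=m$, then $\sigma$ is constant and $\rho<\Phi_n(\rho)=1-y_0$. If $s_0<m$, then $y_0(1-y_0)=\beta<a^*(1-a^*)$ and $y_0\le1/2$. This gives $y_0<1-a^*$, which is the same as $y_0+\rho<a^*$.

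Define the intended gap $D(F)$ to be $\ell'$ on $[1,F_0]$. For $F\ge F_0$, define it by
\[
\rho\ln\frac{D(F)}{\ell'}=A(F)-A(F_0)+\beta\ln\frac{\sigma(F)}{s_0}.
\]
The right side is continuous and strictly increasing. By \eqref{eq:phi}, it tends to $\Phi_n(\rho)-\rho$ as $F\to\infty$. So by \eqref{eq:slack} we can fix $F_1>F_0$ with $D(F_1)>h$. The intended bid is $1+X(F)$, where
\[
X(F)=\begin{cases}\ell'\,(1-y_0/A(F)),&1\le F\le F_0,\\ \rho D(F)/A(F),&F_0\le F\le F_1.\end{cases}
\]
The two formulas agree at $F_0$. Also $X(1)=0$ and $X<D$. We claim that
\begin{equation}\label{eq:ode}
FX'=(1-A)(D-X).
\end{equation}
Where $\sigma$ is constant, $FA'=A(1-A)$. On $(1,F_0)$ this gives $FX'=(1-A)\ell'y_0/A$, which is \eqref{eq:ode}. Above $F_0$, we have $FX'/X=A(1-A)/\rho-(1-A)$ where $\sigma$ is constant, and $FX'/X=\beta/\rho$ where $A$ is constant. Both expressions equal $(1-A)(A/\rho-1)=(1-A)(D/X-1)$. So \eqref{eq:ode} holds outside finitely many points. Since $X$ and the right side of \eqref{eq:ode} are continuous, it holds on all of $[1,F_1]$. In particular, $X$ is continuously differentiable with $X'>0$.

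\emph{The weight function.} Choose $\eta$ with $0<\eta<\min\{1,\ \rho(\ell-\ell'),\ (\rho-\rho_0)\ell\}$, and put
\[
\theta=\left(1-\frac{1-a^*}m\right)^{-1},\qquad c_0=1-\eta,\qquad c_1=1-\eta\,(s_0/m)^{1/\theta}.
\]
Define
\[
f(b)=\begin{cases}
(s_0/m)\,\bigl(\eta/(1-b)\bigr)^{3},&0\le b\le c_0,\\
(s_0/m)\,\bigl(\eta/(1-b)\bigr)^{\theta},&c_0\le b\le c_1,\\
1,&c_1\le b\le1,\\
X^{-1}(b-1),&1\le b\le1+X(F_1),\\
F_1,&b\ge1+X(F_1).
\end{cases}
\]
This function is continuous, nondecreasing and positive. Fix $d\in[\ell,h]$. An equilibrium exists by Lemma~\ref{lem:eq}(b). We take any equilibrium and show that its bids are uniquely determined.

\emph{The small bidders.} Each has share $a_2=(1-a)/m\le1/2$. The one-sided derivatives of a small bidder's log-utility at the common bid $c$ are
\[
(1-a_2)\frac{f'(c)}{f(c)}-\frac1{1-c},
\]
with the corresponding one-sided derivative of $f$. This is positive for $c<c_0$ and negative for $c_1<c<1$. So $c\in[c_0,c_1]$ and $s\in[s_0,m]$. On the piece $[c_0,c_1]$, the derivative has the sign of $(1-a_2)\theta-1$, which is the sign of $a-a^*$. Thus $s<m$ implies $s\ge F(1-a^*)/a^*$, and $s>s_0$ implies $s\le F(1-a^*)/a^*$. Together these give $s=\sigma(F)$, and so $a=A(F)$.

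\emph{The large bidder.} By Lemma~\ref{lem:eq}(a), $b_1\ge c\ge1-\eta$. Suppose that $b_1\le1$. Then $F\le1$ and $s=s_0$, so $u\le y_0(d+\eta)$. The bid $1+X(F_0)$ would earn
\[
(y_0+\rho)d-\rho\ell'\ \ge\ y_0d+\rho(\ell-\ell')\ >\ y_0(d+\eta),
\]
a contradiction. Bids above $1+X(F_1)$ add no weight. Hence $b_1=1+X(F)$ with $F\in(1,F_1]$.

Hold $s=\sigma(F)$ fixed. The bid $1+X(\phi)$ earns $(d-X(\phi))\,\phi/(\phi+s)$. By \eqref{eq:ode}, the derivative of this at $\phi=F$ is
\[
\frac{A(F)(1-A(F))}{F}\,\bigl(d-D(F)\bigr).
\]
It is negative if $F=F_1$. So $F<F_1$ and $D(F)=d$. As $d>\ell'$, this equation has exactly one solution, and that solution exceeds $F_0$. It determines $b_1$, $s$ and $c$, so the equilibrium is unique. Its revenue is
\[
R=1+A(F)X(F)-(1-A(F))(1-c)\ge1+\rho d-\eta\ge1+\rho_0d .
\]

\emph{Correlated equilibria.} We use the extremal argument of Milgrom and Roberts \cite{milgrom90}. For bids $b<b'\le v_i$ and opposing weight $t$, the utility of $b'$ divided by the utility of $b$ is
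\[
\frac{(v_i-b')f(b')}{(v_i-b)f(b)}\cdot\frac{f(b)+t}{f(b')+t},
\]
which is nondecreasing in $t$. In a correlated equilibrium, bids above $v_i$ have probability zero. Let $[\underline b_i,\overline b_i]$ be the smallest closed interval that contains bidder $i$'s bid almost surely. Let $r_i$ be bidder $i$'s largest best response to $\overline{\mathbf b}$. Any bid in $(r_i,v_i]$ is strictly worse than $r_i$ against $\overline{\mathbf b}$, and hence against every lower profile. So $\overline b_i\le r_i$ for all $i$. The largest best responses therefore map $\prod_i[\overline b_i,v_i]$ into itself, and Tarski's theorem gives a pure equilibrium that is at least $\overline{\mathbf b}$. In the same way, the smallest best responses give one that is at most $\underline{\mathbf b}$. The pure equilibrium is unique, so it equals both $\underline{\mathbf b}$ and $\overline{\mathbf b}$. \qed
\end{proof}

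If a zero bid must have zero weight, multiply $f(b)$ by $b/c_0$ on $[0,c_0]$. This lowers the weight only of unused bids, so the equilibrium persists. It also increases $f'/f$ on $(0,c_0)$, so the proof of uniqueness among pure equilibria is unchanged.

\subsection{Proof for Theorem \ref{thm:near}}

We prove the two directions as separate lemmas.

\begin{lemma}\label{lem:nearupper}
For each $\rho\in(0,1)$ there is a constant $C(\rho)$ such that $\rho^*(n,H,\delta)>\rho$ implies $\rho\ln H\le\beta\ln N+C(\rho)$.
\end{lemma}
\begin{proof}
Let $f$ meet the requirement for $\rho$, with $f(1)=1$. We use only profiles in which the small values are all $1$ or all $1-\delta$. If $n^2\delta\le2$, then $N\ge n/2$, and Theorem~\ref{thm:upper} gives $\rho\ln H\le1+\beta\ln(2N)$. So assume that $n^2\delta>2$. Then $N\ge1/(n\delta)$.

Since $\psi(t)\le t/(1+t)^2+\beta$, Lemma~\ref{lem:potential} has the following consequence for either common value. If the equilibrium weights $s$ for gaps in $[d',d'']\subseteq[1,H]$ are all within a factor $r$ of each other, then
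\begin{equation}\label{eq:range}
\rho\ln(d''/d')\le1+\beta\ln r .
\end{equation}

\emph{Common value $1$.} Take an equilibrium with small bid $c$, and a bid $c'<1$ with $r=f(c')/f(c)>1$. A small bidder has share at most $1/n$ and does not gain by moving to $c'$, so
\begin{equation}\label{eq:deviation}
r(1-c')\le(1-c)\left(1+\frac{r-1}n\right).
\end{equation}
Call the equilibrium \emph{low} if $1-c\ge n\delta$, and \emph{high} otherwise. If $c$ and $c'$ both come from low equilibria, then \eqref{eq:deviation} gives $rn\delta\le1+r/n$. Hence $r\le2/(n\delta)\le2N$.

Let $d^*$ be the infimum of the gaps in $[1,H]$ that have a high equilibrium, or $H$ if there are none. Applying \eqref{eq:range} to intervals below $d^*$ gives
\begin{equation}\label{eq:first}
\rho\ln d^*\le1+\beta\ln(2N).
\end{equation}
If there is no high equilibrium, we are done. Otherwise fix one with gap $d_1\le2d^*$, small bid $c$ and opposing weight $s$. By \eqref{eq:pay}, bidder $1$ has share at least $\rho$ in it. So $f(1+d_1)\ge\rho s$.

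\emph{Common value $1-\delta$.} Take any equilibrium with gap $d\in[1,H]$, small bid $c'$ and opposing weight $s'$. We claim that $s'\le s$. Suppose instead that $r=s'/s>1$. A small bidder does not gain by moving down to $c$, which implies $r(1-\delta-c')\ge1-\delta-c$. Subtracting this from \eqref{eq:deviation} gives $(r-1)\delta\le(1-c)(r-1)/n$. This contradicts $1-c<n\delta$.

Now suppose that $d\ge2d_1/\rho$. Bidder $1$ could bid $1+d_1$, so by \eqref{eq:pay},
\[
(1-\rho)d\ \ge\ u\ \ge\ \frac{\rho s}{\rho s+s'}\left(1-\frac\rho2\right)d .
\]
This gives $s'\ge\rho^2s/2$. So for gaps in $[2d_1/\rho,H]$, the equilibrium weights are within a factor $2/\rho^2$ of each other. By \eqref{eq:range},
\[
\rho\ln\frac{\rho H}{2d_1}\le1+\beta\ln\frac2{\rho^2}.
\]
This also holds trivially if $2d_1/\rho\ge H$. Adding \eqref{eq:first} and using $d_1\le2d^*$ proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:nearlower}
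In the limit of Theorem~\ref{thm:near}, if $0<\rho<g(\kappa)$, then $\liminf\rho^*(n,H,\delta)\ge\rho$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1/2)$, and put
\[
p=\frac{4\rho}{(1-\rho)^2},\qquad q=\frac{1-\rho}2,\qquad\theta=\left(1-\frac qm\right)^{-1},\qquad L=\frac{16}{\epsilon q},\qquad z=\frac LN .
\]
Since $p<\kappa$, we have $H^p/N\to0$. So for large $H$ we have $N\le n$, $z<1$ and $\delta/z\le1/(nL)\le\epsilon q/m$. Define
\[
f(b)=\begin{cases}
\bigl(z/(1-b)\bigr)^\theta,&0\le b\le1-z,\\
1,&1-z\le b\le1,\\
\max\{1,\ m\,((b-1)/H)^p\},&b\ge1.
\end{cases}
\]
An equilibrium exists by Lemma~\ref{lem:eq}(b). Take any equilibrium, for any permitted values. The estimates below hold for large $H$, uniformly over these choices.

The small bidders' total weight satisfies $s\ge mz^\theta\ge m(L/n)^\theta$. The last expression tends to $L$, because $\theta-1=O(1/n)$. So $s\ge8$. Also $f(1+d/2)\ge m(2H)^{-p}\ge8$. A bid of weight at most $1$ earns bidder $1$ at most $(1+d)/(1+s)\le2d/(1+s)$. The bid $1+d/2$ earns at least $4d/(8+s)$, which is larger. So bidder $1$ has weight $F=m(x/H)^p\in(1,m]$, and the first-order condition gives
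\begin{equation}\label{eq:x}
x=\frac{p(1-a)}{1+p(1-a)}\,d .
\end{equation}

Let small bidder $i$ have value $1-\delta_i$ and bid $1-z_i$. Raising a bid from $1-z$ to $1$ adds no weight, so $z_i\ge z$. On $[0,1-z]$, the derivative of this bidder's utility has the sign of
\begin{equation}\label{eq:sign}
(1-a_i)(1-\delta_i/z_i)-(1-q/m).
\end{equation}
If $z_i>z$, then \eqref{eq:sign} is nonpositive, so $a_i\ge q/m-\delta/z$. If $z_i=z$, then $a_i=1/(F+s)\ge1/(2m)>q/m$. In both cases $a_i\ge(1-\epsilon)q/m$, and hence $1-a\ge(1-\epsilon)q$. Since $pq/(1+pq)=\rho/(1-q)$, Equation~\eqref{eq:x} gives
\[
x\ge(1-\epsilon)\frac{\rho d}{1-q}\ge\frac\rho2 .
\]
It follows that
\[
\frac z{z_i}\ge\left(\frac z{z_i}\right)^\theta=a_i(F+s)\ge\frac q2\left(\frac\rho{2H}\right)^p ,
\]
so $z_i=O(H^p/N)=o(1)$. In particular, every small bid is positive and could be lowered. So \eqref{eq:sign} is nonnegative, which gives $a_i\le q/m$ for every small bidder. Thus $a\ge1-q$, and
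\[
R\ge1+ax-\max_{i\ge2}z_i\ge1+(1-\epsilon)\rho d-o(1).
\]
Since $d\ge1$ and $\epsilon$ is arbitrary, the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:near}]
Lemma~\ref{lem:nearlower} gives $\liminf\rho^*(n,H,\delta)\ge g(\kappa)$. If $\limsup\rho^*(n,H,\delta)>\rho>0$, then Lemma~\ref{lem:nearupper} gives $\rho\le\beta\kappa$, which is equivalent to $\rho\le g(\kappa)$. \qed
\end{proof}

\end{document}
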